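# A Short Proof of the Strong Consistency of a Kernel Estimator of Tsallis Entropy for Length-biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamini, Ajami and Parvizi (2024) obtained the strong consistency of a kernel estimator of the Tsallis entropy of integer order $\alpha\ge2$ from length-biased data. Their argument quotes a uniform convergence theorem for the density estimator. This note gives a short, self-contained proof in which one elementary exponential bound is applied $n+2$ times. Their conditions on the bandwidth and on the distribution near the origin are kept. Beyond these, the proof needs only a finite entropy and a bounded integrable kernel with integral one. The density may be discontinuous or unbounded. Under the same conditions, the residual entropy estimator converges uniformly on every interval $[0,t_0]$ on which the survival function is positive.

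**Keywords.** Exponential inequality, Kernel, Length-biased data, Residual Tsallis entropy, Strong consistency, Tsallis entropy.

**MSC:** 94A17, 62G07, 62G20.

## 1 Introduction

Shannon (1948) measured the uncertainty of a random variable with density $f$ by
$$H(f)=-\int f(x)\log f(x)\,dx. \tag{1.1}$$
The entropy of Tsallis (1988) is a non-additive relative of (1.1), built on $\int f^\alpha$. Its residual form describes a unit that has survived to a given age (see Nanda and Paul (2006)).

For direct samples, Ahmad and Lin (1976) and Hall and Morton (1993) estimated (1.1) by evaluating a density estimator at the observations. Källberg and Seleznjev (2012) studied $U$-statistic estimators of $\int f^\alpha$ for integer $\alpha$. For suitable bandwidths, they proved convergence in probability assuming only $f\in L^\alpha$. Chakraborty et al. (2026) estimated the Tsallis entropy by spacings. For length-biased samples, Oliazadeh et al. (2020) proved strong consistency in the Shannon case.

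Zamini, Ajami and Parvizi (2024), cited below as ZAP, treated the Tsallis entropy under length-biased sampling. This note concerns their first main result, the strong consistency theorem (Theorem 4.1 of ZAP). Their proof combines integration by parts with two quoted results:

- uniform convergence of the distribution function estimator, from Chaubey et al. (2010);
- uniform convergence of the density estimator, from Ajami et al. (2013).

The second result carries the difficulty, because the weights $1/Y_i$ are unbounded and bandwidths below $n^{-1/2}$ are allowed. As far as I know, its proof rests on the Gaussian approximation of Horváth (1985).

Neither result is needed. The entropy estimator uses the density estimator at only $n$ points, so a union bound can replace uniform convergence. The average over these points is controlled by the same inequality as the sum that defines the density estimator. That inequality is proved here in a few lines. The other tools are the strong law of large numbers, the Borel–Cantelli lemma and basic facts about $L^\alpha$.

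The individual devices are classical. The inequality is an instance of the Bernstein–Chernoff method (Chernoff (1952)), and truncation and conditioning on a deleted observation are standard. The limit of the centering term is found from $L^\alpha$ convergence and Hölder's inequality, as in Lemma 1 of Källberg and Seleznjev (2012). The contribution is to combine them into a direct proof.

Section 2 fixes the model and Section 3 recalls the estimators. Section 4 states the results and compares them with those of ZAP. Section 5 concludes, and the proofs are in the Appendix.

## 2 Length-biased Sampling and Tsallis Entropy

Let $X>0$ have density $f$, distribution function $F$, survival function $\bar F=1-F$ and mean $\mu<\infty$. Set $f=0$ on $(-\infty,0]$. The observations $Y_1,Y_2,\dots$ are independent, with distribution function $G$ and density
$$g(y)=yf(y)/\mu. \tag{2.1}$$
In particular, $E[1/Y_1]=1/\mu$. The Tsallis entropy and its residual form are
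$$\tau_\alpha(X)=\frac{1}{\alpha-1}\Big(1-\int_0^\infty f^\alpha\Big),\qquad 
\tau_\alpha(X;t)=\frac{1}{\alpha-1}\Big(1-\frac{\int_t^\infty f^\alpha}{\bar F(t)^\alpha}\Big), \tag{2.2}$$
where $\bar F(t)>0$. Integrals without a differential and the norms $\|\cdot\|_q$ refer to Lebesgue measure.

## 3 The Estimators

For a kernel $K$, write $K_h(x)=h^{-1}K(x/h)$, and let $h_n>0$ be a deterministic sequence of bandwidths. Put $\mu_n^{-1}=n^{-1}\sum_{i\le n}Y_i^{-1}$. The estimators of Cox (1969) and Jones (1991) are
$$F_n(t)=\frac{\mu_n}{n}\sum_{j=1}^n\frac{I(Y_j\le t)}{Y_j},\qquad 
f_n(x)=\frac{\mu_n}{n}\sum_{j=1}^n\frac{K_{h_n}(x-Y_j)}{Y_j}. \tag{3.1}$$
The leave-one-out form of $f_n(Y_i)$ is
$$\tilde f(Y_i)=\frac{\mu_{n-1}}{n-1}\sum_{j\ne i}\frac{K_{h_{n-1}}(Y_i-Y_j)}{Y_j}. \tag{3.2}$$
Here $\mu_{n-1}$ may be computed either from the first $n-1$ observations or from all observations except $Y_i$.

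Formulas (3.4) and (3.7) of ZAP each contain two expressions, one using $f_n(Y_i)$ and the other $\tilde f(Y_i)$. These differ in finite samples, and both are covered here. Let $D_i=f_n(Y_i)$ for all $i$, or $D_i=\tilde f(Y_i)$ for all $i$, and set
$$T_n(t)=\frac{\mu_n}{n}\sum_{i=1}^n\frac{I(Y_i\ge t)}{Y_i}\,D_i^{\alpha-1}. \tag{3.3}$$
With $\bar F_n=1-F_n$, the estimators are
$$\hat\tau_{\alpha_1}(X)=\frac{1-T_n(0)}{\alpha-1},\qquad 
\hat\tau_{\alpha_1}(X;t)=\frac1{\alpha-1}\Big(1-\frac{T_n(t)}{\bar F_n(t)^\alpha}\Big). \tag{3.4}$$

## 4 Main Results

**Assumptions.**

**B1.** $K$ is a bounded, integrable Borel function with $\int K=1$.

**B2.** $\int_0^\infty s^{-2}G^{1/r}(s)\,ds<\infty$ for some $r>2$.

**B3.** $h_n\to0$ and $\dfrac{\log n}{n^{1/2+\lambda}h_n}\to0$ for some $0<\lambda<\frac12-\frac1r$, with $r$ as in B2.

### 4.1 Strong Consistency of the Estimator of $\tau_\alpha(X)$

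**Theorem 4.1.** *Assume* **B1**–**B3**. *Let $\alpha\ge2$ be an integer with $\int f^\alpha<\infty$. Then, for either choice of $D_i$,*
$$\lim_{n\to\infty}\hat\tau_{\alpha_1}(X)=\tau_\alpha(X)\quad a.s.$$

This contains Theorem 4.1 of ZAP. Their A1 and A2 imply B1, their A7 is B2, and their A9 and bandwidth condition imply B3. The condition $\int f^\alpha<\infty$ says that $\tau_\alpha(X)$ is finite, which their conclusion presupposes. The supremum over $x$ in their statement can be dropped, since neither term depends on $x$. Their assumptions A3–A6, A8 and A10 are not used.

The theorem also covers cases that an argument through uniform convergence cannot reach. For example, the uniform density on $[1,2]$ meets the assumptions of ZAP. Yet for a continuous kernel, $f_n$ is continuous, so $\sup_{0\le x<2}|f_n(x)-f(x)|\ge1/2$ for every $n$.

### 4.2 Strong Consistency of the Estimator of $\tau_\alpha(X;t)$

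**Corollary 4.2.** *Under the assumptions of Theorem 4.1, for every $t_0\ge0$ with $\bar F(t_0)>0$,*
$$\lim_{n\to\infty}\ \sup_{0\le t\le t_0}\big|\hat\tau_{\alpha_1}(X;t)-\tau_\alpha(X;t)\big|=0\quad a.s.$$

Theorem 4.6 of ZAP takes the supremum over all $t\ge0$. Some restriction is necessary, because $\bar F_n(t)=0$ for $t\ge\max_{i\le n}Y_i$, and the estimator is then undefined.

**Remark 4.3.** The other theorems of ZAP concern a different estimator, $\hat\tau_{\alpha_2}(X)=(1-\int_0^\infty f_n^\alpha)/(\alpha-1)$, and are not reproved here. Its consistency and asymptotic normality (their Theorems 4.2 and 4.5) fail under the hypotheses stated there. Two counterexamples close the Appendix.

## 5 Conclusion

The strong consistency of $\hat\tau_{\alpha_1}(X)$ under B1–B3, for integer $\alpha\ge2$ and finite entropy, follows from one truncation and one exponential bound. The proof also explains the two exponents in B3. The inequality $\lambda<1/2-1/r$ makes every weight $1/Y_i$, $i\le n$, eventually smaller than $n^{1/2-\lambda}$. The bandwidth condition then makes each term of the kernel sum $o(1/\log n)$, which is enough for a union bound over the sample.

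## Appendix

**Proof of Theorem 4.1.** Put $m=\alpha-1$ and $a_n=n^{\lambda-1/2}$. Let $h$ be the bandwidth used in $D_i$, namely $h_n$ or $h_{n-1}$. In both cases B3 gives
$$na_nh/\log n\to\infty. \tag{A.1}$$
Take $n\ge2$ so large that $h\le1$. The functions $w,p,u,v$ below depend on $n$. Constants $C$ are deterministic and independent of $n$, $i$ and $\varepsilon$. The goal is to show that $T_n(0)\to\int f^\alpha$ a.s.

*Step 1: Truncation.* Since $G$ is nondecreasing, B2 gives
$$G^{1/r}(y)/y\le\int_y^\infty s^{-2}G^{1/r}(s)\,ds\le C.$$
Hence $\sum_nP(Y_n\le a_n)\le C\sum_na_n^r<\infty$, because $r(1/2-\lambda)>1$. By the Borel–Cantelli lemma and $a_n\downarrow0$, almost surely $\min_{i\le n}Y_i>a_n$ for all large $n$. For those $n$ and all $i\le n$, we have $\mu/Y_i=w(Y_i)$, where
$$w(y)=\frac{\mu}{y}I(y>a_n).$$
Put $p=wg=fI_{(a_n,\infty)}$.

*Step 2: The exponential bound.* Fix $0<\varepsilon\le1$ and $M>0$. Let $\phi$ be a Borel function with $|\phi|\le M/h$, and let $J\subset\{1,\dots,n\}$ have $k\ge n/2$ elements. Then, for $n\ge n_0(\varepsilon,M)$,
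$$P\bigg(\Big|\frac1k\sum_{j\in J}w(Y_j)\phi(Y_j)-\int\phi p\Big|>\varepsilon\Big(1+\int|\phi|p\Big)\bigg)\le n^{-3}. \tag{A.2}$$

To see this, note that $Z_j=w(Y_j)\phi(Y_j)/k$ satisfies $|Z_j|\le b:=2\mu M/(na_nh)$. Take $s=\varepsilon/b$. Since $e^x\le1+x+\varepsilon|x|$ for $|x|\le\varepsilon$, independence gives
$$E\,e^{\pm s\sum_JZ_j}\le\prod_{j\in J}\big(1\pm sEZ_j+s\varepsilon E|Z_j|\big)\le\exp\Big(\pm s\int\phi p+s\varepsilon\int|\phi|p\Big).$$
By Markov's inequality, the probability in (A.2) is at most $2e^{-\varepsilon^2/b}$. By (A.1), this is eventually below $n^{-3}$.

*Step 3: The centering and its envelope.* Define
$$u=K_h*p,\qquad v=1+|K_h|*p,$$
so that $|u|\le v$. Dominated convergence gives $p\to f$ in $L^\alpha$. Minkowski's inequality, continuity of translation in $L^\alpha$ and dominated convergence then give
$$\|u-f\|_\alpha\le\int|K(z)|\,\|p(\cdot-hz)-f\|_\alpha\,dz\to0,\qquad \|v-1\|_\alpha\le\|K\|_1\|f\|_\alpha.$$
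By Hölder's inequality, the integral of a product of $\alpha$ functions is a bounded multilinear form on $L^\alpha$. Therefore
$$\int u^mp\to\int f^\alpha,\qquad \int v^mp\le2^m\Big(1+\int(v-1)^mp\Big)\le C. \tag{A.3}$$
Hölder's inequality also gives $v\le1+\|K_h\|_{\alpha/m}\|f\|_\alpha\le Ch^{-1/\alpha}$. Thus $|u|^m\le v^m\le C/h$, and (A.2) applies to $u^m$ and $v^m$.

*Step 4: The union bound.* Write
$$S_i=\frac1{n-1}\sum_{j\ne i}w(Y_j)K_h(Y_i-Y_j),\qquad L(\phi)=\frac1n\sum_{i=1}^nw(Y_i)\phi(Y_i).$$
For each $i\le n$, condition on $Y_i$ and apply (A.2) with $\phi=K_h(Y_i-\cdot)$ and $J=\{j\le n:j\neq i\}$. Apply it twice more, to $u^m$ and $v^m$, with the whole sample. Since $\sum_n(n+2)n^{-3}<\infty$, almost surely, for all large $n$,
$$|S_i-u(Y_i)|\le\varepsilon v(Y_i)\ \ (i\le n),\qquad \Big|L(u^m)-\int u^mp\Big|\le C\varepsilon,\qquad L(v^m)\le C. \tag{A.4}$$

By Step 1, for large $n$ the two choices of $D_i$ are
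$$\tilde f(Y_i)=\frac{\mu_{n-1}}{\mu}S_i,\qquad f_n(Y_i)=\frac{(n-1)\mu_n}{n\mu}S_i+\frac{\mu_nK(0)}{nhY_i}.$$
The strong law gives $\mu_n\to\mu$ a.s. Also $1/(nY_i)\le1/(nhY_i)\le1/(na_nh)\to0$. So the last term above tends to zero, and deleting $Y_i$ from $\mu_n$ does not change its limit, uniformly in $i$. In every case, $D_i=(1+o(1))S_i+o(1)$ a.s., uniformly in $i\le n$.

Since $|S_i|\le2v(Y_i)$ and $v\ge1$, it follows from (A.4) that eventually $|D_i-u(Y_i)|\le2\varepsilon v(Y_i)$ for all $i\le n$. In particular $|D_i|\le3v(Y_i)$, and the mean value theorem gives
$$|D_i^m-u(Y_i)^m|\le C\varepsilon\,v(Y_i)^m. \tag{A.5}$$
Multiply by $w(Y_i)/n$, sum over $i$ and use (A.4):
$$\Big|\frac{\mu}{\mu_n}T_n(0)-\int u^mp\Big|\le C\varepsilon L(v^m)+\Big|L(u^m)-\int u^mp\Big|\le C\varepsilon .$$
By (A.3), $\limsup_n|T_n(0)-\int f^\alpha|\le C\varepsilon$ a.s. Letting $\varepsilon$ run through $1,\frac12,\frac13,\dots$ completes the proof. $\square$

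**Proof of Corollary 4.2.** Let $T_n^*(t)$ be (3.3) with $|D_i|$ in place of $D_i$, and fix $t\ge0$. Inequality (A.5) remains true for $|D_i|$ and $|u|$, and $|u|\to f$ in $L^\alpha$. Step 4 with $|u|^mI_{[t,\infty)}$ in place of $u^m$ therefore gives $T_n^*(t)\to\int_t^\infty f^\alpha$ a.s. The strong law gives $\bar F_n(t)\to\bar F(t)$ a.s.

Almost surely, both limits hold for all rational $t\ge0$. The functions $T_n^*$ and $\bar F_n$ are nonincreasing, and their limits are continuous and vanish at infinity. Both convergences are thus uniform on $[0,\infty)$. By Theorem 4.1,
$$0\le T_n^*(t)-T_n(t)\le T_n^*(0)-T_n(0)\to0\quad a.s.,$$
so $T_n(t)\to\int_t^\infty f^\alpha$ uniformly as well. The claim follows from (3.4), because $\bar F\ge\bar F(t_0)>0$ on $[0,t_0]$. $\square$

**Counterexamples for Remark 4.3.** In both examples, $K(x)=\frac34(1-x^2)I(|x|<1)$.

(a) Theorem 4.2 of ZAP asserts consistency of $\hat\tau_{\alpha_2}(X)$ when $f''$ exists, $E[1/X]<\infty$, $h_n\to0$ and $nh_n\to\infty$. Take $f(x)=x^3e^{-x}/6$ for $x>0$, $h_n=(\log n)/n$ and $\alpha=6$. The smallest observation satisfies $Y_{(1)}=O_P(n^{-1/5})$. Keeping only its term in $f_n$ gives
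$$\int_0^\infty f_n^6\ge\Big(\frac{\mu_n}{n^{1/5}Y_{(1)}}\Big)^6\frac{n^{1/5}}{(\log n)^5}\int_0^1K^6\longrightarrow\infty$$
in probability, although $\int f^6<\infty$.

(b) Theorem 4.5 of ZAP asserts a nondegenerate normal limit for $\sqrt{nh_n}\,(\hat\tau_{\alpha_2}(X)-\tau_\alpha(X))$. Its conditions $nh_n^3\to0$ and $n^{2\lambda}h_n\to\infty$ are incompatible for small $\lambda$, so they must be read for some $\lambda$. They hold with $h_n=n^{-2/5}$, $r=5$ and $\lambda=1/4$.

Take $\alpha=2$ and a smooth density $f$ supported in $[1,2]$. With $q_n=(\mu/\mu_n)f_n$,
$$\int q_n^2-\int f^2=2\int f(q_n-f)+\int(q_n-f)^2.$$
Here $\int fq_n$ is an average of $n$ independent, uniformly bounded variables with mean $\int f^2+O(h_n^2)$. The weights $\mu/Y_i$ are bounded, so the usual variance and bias bounds give $E\int(q_n-f)^2=O((nh_n)^{-1}+h_n^4)$, and $\mu_n-\mu=O_P(n^{-1/2})$. Hence $\hat\tau_{\alpha_2}(X)-\tau_\alpha(X)=O_P(n^{-1/2})$, and the normalized error tends to zero in probability.

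## References

Ahmad, I. A., and Lin, P. E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. *IEEE Trans. Inform. Theory*, **22**, 372–375.

Ajami, M., Fakoor, V., and Jomhoori, S. (2013). Some asymptotic results of kernel density estimator in length-biased sampling. *Journal of Sciences, Islamic Republic of Iran*, **24**(1), 55–62.

Chakraborty, S., Nanda, A. K., and Balakrishnan, N. (2026). Estimation of Tsallis entropy and its applications to goodness-of-fit tests. arXiv:2602.01228.

Chaubey, Y. P., Sen, P. K., and Li, J. (2010). Smooth density estimation for length-biased data. *J. Indian Soc. Agric. Stat.*, **64**(2), 145–155.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, **23**, 493–507.

Cox, D. R. (1969). Some sampling problems in technology. In *New Developments in Survey Sampling* (N. L. Johnson and H. Smith, eds.), Wiley, 506–527.

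Hall, P., and Morton, S. C. (1993). On the estimation of entropy. *Ann. Inst. Statist. Math.*, **45**, 69–88.

Horváth, L. (1985). Estimation from a length-biased distribution. *Statistics & Decisions*, **3**, 91–114.

Jones, M. C. (1991). Kernel density estimation for length biased data. *Biometrika*, **78**(3), 511–519.

Källberg, D., and Seleznjev, O. (2012). Estimation of entropy-type integral functionals. arXiv:1209.2544.

Nanda, A. K., and Paul, P. (2006). Some results on generalized residual entropy. *Inform. Sci.*, **176**, 27–47.

Oliazadeh, F., Iranmanesh, A., and Fakoor, V. (2020). A note on the strong consistency of nonparametric estimation of Shannon entropy in length-biased sampling. *Comm. Statist. Theory Methods*, **50**, 5779–5791.

Shannon, C. E. (1948). A mathematical theory of communication. *Bell Syst. Tech. J.*, **27**, 379–423.

Tsallis, C. (1988). Possible generalization of Boltzmann–Gibbs statistics. *J. Stat. Phys.*, **52**, 479–487.

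Zamini, R., Ajami, M., and Parvizi, S. (2024). Kernel estimation of Tsallis entropy and its generalization for length-biased data. *JIRSS*, **23**(1), 131–152.
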